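\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{mydef}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\tr}{tr}

\title{Isoperimetric bubbles in spaces with convex density: comparison with $r^2+a$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let a convex density $\rho\ge a\ge0$ on $\R^d$, $d\ge2$, with $\det\nabla^2\rho\ge 2^d$ almost everywhere, weight both perimeter and mass. We show that every region has at least the perimeter of the best ball of the same mass for the density $r^2+a$. No symmetry is assumed, and the same bound holds for every anisotropic perimeter whose Wulff shape is centred and has the volume of the unit ball. For $a>0$ we find all cases of equality. We also prove a sharp Brunn--Minkowski inequality for the mass of a sum $A+B$ of compact sets with $B$ centred, valid for every non-negative convex density. For the density $r^2+a$ itself, with $a>0$ at most a critical value depending on the masses, the least-perimeter double bubbles are shown to be standard.
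\end{abstract}

\section{Introduction}

A round bubble does more than solve the isoperimetric problem in Euclidean space: it is also the standard against which the problem in other spaces is measured. When a density $\rho$ weights both perimeter and volume, the optimal shape can rarely be found. It is then useful to have a model density, with explicit solutions, that bounds the least perimeter for a whole class. Here we show that $r^2+a$ is such a model for convex densities with a lower bound on the Hessian determinant.

Most sharp results for growing densities require symmetry or homogeneity. For smooth radial log-convex densities, balls centred on the origin are isoperimetric~\citep{chambers}. For $r^p$, $p>0$, the solutions are balls whose boundary passes through the origin~\citep{dahlberg,boyer}. \citet{cabre} allow non-radial densities on convex cones, provided that they are homogeneous and that a suitable power is \emph{concave}. For convex densities, \citet{beck} bound the mass of a convex domain in terms of its weighted perimeter and its ordinary volume, and \citet{henrot} give sharp bounds on convex domains when $\rho$ is a quadratic form.

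\citet{gwynne} studied the density $r^p+a$ and noticed that $p=2$ is exceptional. They proved on the line, conjectured in the plane, and gave evidence in three dimensions, that the bubble is a ball which slides towards the origin as $a$ increases. Its perimeter does not depend on $a$ until its centre arrives there. They also asked what happens to double bubbles.

We prove that the perimeter of these balls is a lower bound for \emph{every} convex density with $\rho\ge a\ge0$ and $\det\nabla^2\rho\ge2^d$, in every dimension $d\ge2$, and for every centred and normalised anisotropy (Theorem~\ref{thm:iso}). The conjecture of Gwynne and Cox is the special case $\rho=r^2+a$. The comparison extends from perimeters to finite enlargements, as a Brunn--Minkowski inequality for non-negative convex densities in which one summand is centred (Theorem~\ref{thm:bm}). Finally, we explain the independence of $a$ by lifting the space with density $r^2+a$ to Euclidean $\R^{d+2}$. This solves the double bubble problem for positive $a$ up to a critical value (Theorem~\ref{thm:cluster}).

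Theorems~\ref{thm:iso} and~\ref{thm:bm} build on the transport proofs of the classical inequalities, due to \citet{knothe}, Gromov and \citet{mccann}; see also \citet{fmp}. As in \citet{alesker}, both sets are reached from a common source. We take the source to be the domain of a free-boundary Monge--Amp\`ere equation~\citep{collins}, a relative of the moment measures of \citet{cordero}. This permits an integration by parts of the kind that \citet{fathi} used to construct Stein kernels. The sharp constant then comes from the Blaschke--Santal\'o inequality.

\section{When the density is $r^2+a$}
\label{sec:model}

We first find the best ball for the model density. Throughout, $d\ge2$, $r=|x|$, $\B$ is the closed unit ball and $\omega$ is its volume. A set $E$ has volume $|E|$, volume radius $R_E=(|E|/\omega)^{1/d}$ and, if it is bounded with $|E|>0$, centroid $c_E=|E|^{-1}\int_E x\dd x$. It is \emph{centred} if $c_E=0$.

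\begin{mydef}
Let $\rho\ge0$ be continuous. Let $K$ be a convex body with the origin in its interior (the Wulff shape), and put $h_K(\nu)=\max_{y\in K}y\cdot\nu$. The mass and perimeter of $E\subset\R^d$ are
\[
M_\rho(E)=\int_E\rho\dd x,\qquad
P_{\rho,K}(E)=\int_{\partial^*E}\rho\,h_K(\nu)\dd\mathcal H^{d-1}.
\]
For the perimeter, $E$ is a \emph{region}: a set of locally finite perimeter, considered up to null sets, with reduced boundary $\partial^*E$ and outward normal $\nu$. When $\rho=r^2+a$ and $K=\B$ we write $M_a$ and $P_a$.
\end{mydef}

\begin{lem}
\label{lem:balls}
Let $a\ge0$ and $M>0$. Define $a_{crit}$ and $R_a>0$ by
\[
a_{crit}=\left(\frac{(d+2)M}{2(d+1)\omega}\right)^{\frac2{d+2}},
\qquad
\omega R_a^d\left(a+\frac{d}{d+2}R_a^2\right)=M .
\]
For the density $r^2+a$, a ball of mass $M$ and radius $R$ exists exactly when $0<R\le R_a$, and its perimeter is
\begin{equation}
G_M(R)=\frac{dM}{R}+\frac{2d\,\omega}{d+2}R^{d+1}.
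\label{eq:G}
\end{equation}
The least value of $G_M$ on $(0,R_a]$ is
\begin{equation}
I_a(M)=\left\{\begin{array}{ll}
2d\,\omega\,a_{crit}^{(d+1)/2} & a\le a_{crit}\\[2pt]
d\,\omega R_a^{d-1}(R_a^2+a) & a\ge a_{crit}.
\end{array}\right.
\label{eq:I}
\end{equation}
It is attained only at $R=\min(\sqrt{a_{crit}},R_a)$, where the distance $r_0$ from the centre to the origin satisfies $r_0^2=\max(a_{crit}-a,0)$.
\end{lem}

We call these the \emph{optimal balls} for the offset $a$. For $d=2$ and $3$ they are the ones found by \citet{gwynne}.

\begin{proof}
Averaging $|x|^2$ over a ball and over its boundary gives
\begin{equation}
M_a=\omega R^d\left(a+r_0^2+\frac d{d+2}R^2\right),\qquad
P_a=d\,\omega R^{d-1}\left(a+r_0^2+R^2\right).
\label{eq:ball}
\end{equation}
The condition $r_0^2\ge0$ is $R\le R_a$, and eliminating $a+r_0^2$ gives eq.~(\ref{eq:G}). The function $G_M$ is strictly convex, with its minimum at $R^2=a_{crit}$. At that radius the mass constraint reads $a+r_0^2=a_{crit}$, so the radius is allowed exactly when $a\le a_{crit}$. Otherwise $G_M$ is strictly decreasing on $(0,R_a]$.
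\end{proof}

\section{When the density is convex}
\label{sec:convex}

A convex function is twice differentiable almost everywhere, and $\nabla^2$ denotes this pointwise Hessian.

\begin{mydef}
For $\kappa\ge0$, let $\mathcal C_\kappa$ be the class of convex functions $\rho:\R^d\to[0,\infty)$ with $\det\nabla^2\rho\ge(2\kappa)^d$ almost everywhere.
\end{mydef}

Thus $\mathcal C_0$ contains all non-negative convex densities. The class $\mathcal C_1$ contains $r^2+a$, and is closed under volume-preserving affine maps and under the addition of any non-negative convex function.

\begin{theorem}
\label{thm:iso}
Let $\rho\in\mathcal C_1$ with $\rho\ge a\ge0$, and let $K$ be a centred convex body with $|K|=\omega$. Let $E$ be a region of mass $M=M_\rho(E)\in(0,\infty)$. Then there is a ball $E^*$ with $|E^*|=|E|$ and $M_a(E^*)=M$, and
\begin{equation}
P_{\rho,K}(E)\ \ge\ P_a(E^*)\ \ge\ I_a(M).
\label{eq:iso}
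\end{equation}
If $a>0$, then $P_{\rho,K}(E)=I_a(M)$ if and only if the following holds after a volume-preserving affine change of coordinates, whose linear part is applied to $K$. The body $K$ is $\B$ and, for some $b$ with $a\le b\le\max(a,a_{crit})$, the region $E$ is an optimal ball for the offset $b$ and $\rho=r^2+b$ on $E$.
\end{theorem}

In particular, for $a>0$ the optimal balls are the only isoperimetric regions for the density $r^2+a$.

\begin{theorem}
\label{thm:bm}
Let $\rho\in\mathcal C_\kappa$ with $\kappa\ge0$. Let $A$ and $B$ be compact sets of positive volume, with $B$ centred, and put $S=R_A+R_B$. Then
\begin{equation}
\frac{M_\rho(A+B)}{\omega S^d}-\frac{\kappa d}{d+2}S^2
\ \ge\
\frac{M_\rho(A)}{\omega R_A^d}-\frac{\kappa d}{d+2}R_A^2
\ \ge\ \rho(c_A).
\label{eq:bm}
\end{equation}
The second inequality holds for every bounded Borel set $A$ of positive volume.
\end{theorem}

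For $\rho=1$ and $\kappa=0$ the first inequality is the classical Brunn--Minkowski inequality. By eq.~(\ref{eq:ball}), both are equalities when $\rho=\kappa r^2+a$ and $A$ and $B$ are balls. For $\rho$ as in Theorem~\ref{thm:iso}, the second says that a ball $A^*$ with $|A^*|=|A|$ and $M_a(A^*)=M_\rho(A)$ exists, and the first says that
\[
M_\rho(A+B)\ge M_a(A^*+R_B\B).
\]
This does not follow by integrating the bound $I_a$, because an off-centre optimal ball ceases to be optimal when it is enlarged.

\subsection{Transport from a common source}

We use the following standard results. All convex functions in them are finite on $\R^d$, and a subscript $\varepsilon$ or $\delta$ denotes mollification at that scale.

\begin{enumerate}
\item[(F1)] On positive semi-definite matrices, $\det^{1/d}$ is increasing, concave and homogeneous, and $\tr(XY)\ge d(\det X\det Y)^{1/d}$.

\item[(F2)] If $\chi$ is convex, then $\nabla\chi_\varepsilon\to\nabla\chi$ and $\nabla^2\chi_\varepsilon\to\nabla^2\chi$ almost everywhere, and $\nabla^2\chi_\varepsilon$ is at least the mollification of $\nabla^2\chi$ \citep[Chapter 6]{evans}. By (F1), a constant lower bound for $\det\nabla^2\chi$ on an open set therefore holds for $\det\nabla^2\chi_\varepsilon$ at distance more than $\varepsilon$ from its complement.

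\item[(F3)] Let $U$ and $V$ be bounded Borel sets of positive volume. There is a convex $\chi$ whose gradient takes values in the closed convex hull of $V$ and \emph{transports $U$ to $V$}, that is, pushes the uniform probability measure on $U$ to that on $V$. The corresponding map from $V$ to $U$ is its inverse almost everywhere~\citep{brenier}. Whenever the gradient of a convex $\chi$ transports $U$ to $V$, $\det\nabla^2\chi=|V|/|U|$ almost everywhere in $U$~\citep{mccann}.

\item[(F4)] If $\chi$ is convex and $f\ge0$ is Borel, then $\int f(\nabla\chi)\det\nabla^2\chi\le\int f$. This is the area formula, since $\nabla\chi$ is injective where $\det\nabla^2\chi>0$ \citep[Section 4]{mccann}.

\item[(F5)] (Blaschke--Santal\'o.) A centred convex body $\Omega$ and its polar $\Omega^\circ=\{h_\Omega\le1\}$ satisfy $|\Omega||\Omega^\circ|\le\omega^2$, with equality only for ellipsoids~\citep{schneider}.

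\item[(F6)] (Wulff.) If $|K|=\omega$ and $0<|E|<\infty$, then $P_{1,K}(E)\ge d\,\omega R_E^{d-1}$, with equality only when $E$ is a translate of $R_EK$~\citep{fmp}.
\end{enumerate}

The source is adapted to the centred set, and is a sublevel set of its own transport potential.

\begin{lem}
\label{lem:source}
Let $B$ be a bounded centred Borel set with $|B|=\omega$. There is a convex $\varphi:\R^d\to\R$, with gradient in the closed convex hull of $B$, such that $\Omega=\{\varphi<0\}$ is bounded, $|\Omega|=\omega$, and $\nabla\varphi$ transports $\Omega$ to $B$.
\end{lem}

For convex $B$ this is contained in \citet[Theorem 1.2]{collins}. A proof for general $B$ is given in appendix~\ref{sec:app}. By (F3), $\det\nabla^2\varphi=1$ almost everywhere in $\Omega$.

\begin{lem}
\label{lem:santalo}
In Lemma~\ref{lem:source}, the number $\Lambda=\int_\Omega(-\varphi)\dd z$ satisfies
\[
\Lambda\ge\frac{\omega}{d+2}.
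\]
If equality holds then $B$ is, up to a null set, a centred ellipsoid.
\end{lem}

Closely related affine estimates for the Monge--Amp\`ere equation were obtained by \citet{brandolini}.

\begin{proof}
Translating $\varphi$ preserves the conclusions of Lemma~\ref{lem:source}, so we may assume that $\Omega$ is centred. Then $|\Omega^\circ|\le\omega$ by (F5). Put
\[
u(y)=\max_{z\in\overline\Omega}\,\bigl(z\cdot y-\varphi(z)\bigr)\ \ge\ h_\Omega(y),
\qquad \Psi(y)=d\,u(y)+y\cdot\nabla u(y).
\]
For almost every $z\in\Omega$, the convex function $u$ is differentiable at $y=\nabla\varphi(z)$, with $u(y)=z\cdot y-\varphi(z)$ and $\nabla u(y)=z$. Since $\varphi=0$ on $\partial\Omega$, we have $\int_\Omega z\cdot\nabla\varphi=d\Lambda$. Hence
\begin{equation}
\int_B\Psi=\int_\Omega\bigl((d+1)\,z\cdot\nabla\varphi-d\,\varphi\bigr)=d(d+2)\Lambda .
\label{eq:Psi}
\end{equation}

Suppose that $\Lambda\le\omega/(d+2)$. The region under the graph of $-\varphi$ contains a cone with base $\Omega$ and height $u(0)=\max(-\varphi)$, so $u(0)\le(d+1)\Lambda/\omega<1$.

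Fix a unit vector $e$. Write $h=h_\Omega(e)>0$, $g(s)=u(se)$ and $\psi(s)=d\,g(s)+sg'(s)$, using the right derivative. On the initial interval where $g'<0$, if there is one, $\psi\le d\,g(0)<d+1$. After it, $\psi$ is non-decreasing and tends to infinity. So $\{\psi<d+1\}$ is an interval with end-points $0$ and some $s_0$. As $\psi s^{d-1}=(s^dg)'$ and $g(s)\ge hs$,
\begin{align*}
\int_0^\infty(d+1-\psi)_+\,s^{d-1}\dd s
&=\frac{d+1}{d}s_0^d-s_0^d\,g(s_0)\\
&\le\frac{d+1}{d}s_0^d-hs_0^{d+1}\ \le\ \frac{1}{d\,h^d},
\end{align*}
and the last step is strict unless $s_0=1/h$. Integrating over $e$ and using eq.~(\ref{eq:Psi}),
\[
(d+1)\omega-d(d+2)\Lambda=\int_B(d+1-\Psi)\le\int_{\R^d}(d+1-\Psi)_+\le|\Omega^\circ|\le\omega .
\]
Thus $\Lambda=\omega/(d+2)$, and all three inequalities are equalities. The third shows that $\Omega^\circ$ is a centred ellipsoid of volume $\omega$. Up to null sets, the second shows that $\{\Psi<d+1\}=\Omega^\circ$, and the first shows that this set lies in $B$. Since $|B|=\omega$, the two coincide.
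\end{proof}

Convexity of the density enters through the next lemma.

\begin{lem}
\label{lem:key}
Let $\varphi$, $\Omega$ and $\Lambda$ be as above and let $\rho\in\mathcal C_\kappa$. Let $\chi:\R^d\to\R$ be convex, with $\det\nabla^2\chi\ge s^d$ almost everywhere in $\Omega$ for some $s>0$. Then $\rho$ is differentiable at $\nabla\chi(z)$ for almost every $z\in\Omega$, and
\[
\int_\Omega\nabla\rho(\nabla\chi)\cdot\nabla\varphi\dd z\ \ge\ 2d\,\kappa\,s\,\Lambda .
\]
\end{lem}

\begin{proof}
By (F4), the preimage in $\Omega$ of a null set under $\nabla\chi$ is null. This gives the first statement.

Suppose that $\rho$ is smooth. For $\tau>0$ the function $(-\varphi-\tau)_+$ is Lipschitz, with compact support in $\Omega$. For small $\varepsilon$, (F2) gives $\det\nabla^2\chi_\varepsilon\ge s^d$ on this support. Integrating by parts and using (F1),
\begin{align*}
\int_{\{\varphi<-\tau\}}\nabla\rho(\nabla\chi_\varepsilon)\cdot\nabla\varphi
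&=\int(-\varphi-\tau)_+\tr\bigl(\nabla^2\rho(\nabla\chi_\varepsilon)\,\nabla^2\chi_\varepsilon\bigr)\\
&\ge 2d\,\kappa\,s\int(-\varphi-\tau)_+ .
\end{align*}
The gradients on the left are uniformly bounded, so we may let $\varepsilon\to0$ and then $\tau\to0$.

For general $\rho$, apply this to $\rho_\delta$, which lies in $\mathcal C_\kappa$ by (F2). As $\delta\to0$, $\nabla\rho_\delta(\nabla\chi)\to\nabla\rho(\nabla\chi)$ boundedly and almost everywhere in $\Omega$.
\end{proof}

\subsection{The mass of a sum of sets}

\begin{proof}[Proof of Theorem~\ref{thm:bm}]
Apply Lemma~\ref{lem:source} to $B/R_B$, and let $\nabla\chi$ transport $\Omega$ to $A$. Then $\det\nabla^2\chi=R_A^d$, and so by (F1), for $t\ge0$,
\begin{equation}
\det\nabla^2(\chi+t\varphi)\ge(R_A+t)^d\quad\mbox{almost everywhere in }\Omega.
\label{eq:detsum}
\end{equation}
The function
\[
m(t)=\frac1\omega\int_\Omega\rho(\nabla\chi+t\nabla\varphi)\dd z
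\]
is locally Lipschitz, and $m(0)=M_\rho(A)/|A|$. For $t>0$, Lemma~\ref{lem:key} applied to $\chi+t\varphi$ allows us to differentiate under the integral. Together with Lemma~\ref{lem:santalo} it gives
\begin{equation}
m'(t)=\frac1\omega\int_\Omega\nabla\rho(\nabla\chi+t\nabla\varphi)\cdot\nabla\varphi\dd z\ \ge\ \frac{2\kappa d}{d+2}(R_A+t).
\label{eq:mprime}
\end{equation}
Hence $m(R_B)\ge m(0)+\frac{\kappa d}{d+2}(S^2-R_A^2)$. Also $\nabla\chi+R_B\nabla\varphi\in A+B$ almost everywhere in $\Omega$. So (F4) with $f=\rho\mathbf 1_{A+B}$, and eq.~(\ref{eq:detsum}), give $M_\rho(A+B)\ge\omega S^dm(R_B)$. This proves the first inequality.

For the second, apply Lemma~\ref{lem:source} to $(A-c_A)/R_A$ and take $\chi(z)=c_A\cdot z$. Now $m(0)=\rho(c_A)$ and $m(R_A)=M_\rho(A)/|A|$, while eqs.~(\ref{eq:detsum}) and (\ref{eq:mprime}) hold with $t$ in place of $R_A+t$. Integrating from $0$ to $R_A$ gives the result.
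\end{proof}

\subsection{The least perimeter}

\begin{lem}
\label{lem:perimeter}
Let $\rho\in\mathcal C_1$. Let $K$ be a centred convex body with $|K|=\omega$, and let $\Lambda$ be given by Lemmas~\ref{lem:source} and~\ref{lem:santalo} with $B=K$. If $E$ is a region with finite mass and $0<|E|<\infty$, then
\[
P_{\rho,K}(E)\ge\frac{d\,M_\rho(E)}{R_E}+2d\,\Lambda R_E^{d+1}.
\]
\end{lem}

\begin{proof}
Write $R=R_E$, and suppose first that $E$ is bounded. Let $\nabla\psi$ transport $E$ to $\Omega$, with inverse $\nabla\chi$, as in (F3). The field $T=\nabla\varphi_\delta\circ\nabla\psi_\varepsilon$ is smooth and takes values in $K$, so $T\cdot\nu\le h_K(\nu)$. The divergence theorem for the locally Lipschitz field $\rho T$ gives
\[
P_{\rho,K}(E)\ge\int_E\rho\,\tr\bigl(\nabla^2\varphi_\delta(\nabla\psi_\varepsilon)\,\nabla^2\psi_\varepsilon\bigr)
+\int_E\nabla\rho\cdot\nabla\varphi_\delta(\nabla\psi_\varepsilon).
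\]
The first integrand is non-negative and the second is uniformly bounded. Let $\varepsilon\to0$ and then $\delta\to0$. The integrands converge almost everywhere by (F2), since the preimage in $E$ of a null set under $\nabla\psi$ is null. By Fatou's lemma and bounded convergence, the inequality holds with $\varphi$ and $\psi$ in place of their mollifications.

Almost everywhere in $E$ we have $\det\nabla^2\varphi(\nabla\psi)=1$ and $\det\nabla^2\psi=R^{-d}$, so the trace is at least $d/R$. In the second integral we substitute $x=\nabla\chi(z)$ and use Lemma~\ref{lem:key} with $s=R$:
\[
\int_E\nabla\rho\cdot\nabla\varphi(\nabla\psi)=R^d\int_\Omega\nabla\rho(\nabla\chi)\cdot\nabla\varphi\ \ge\ 2d\,\Lambda R^{d+1}.
\]

If $E$ is unbounded then, for almost every $t$,
\[
P_{\rho,K}(E\cap t\B)\le P_{\rho,K}(E)+\max_{y\in K}|y|\int_{E\cap\partial(t\B)}\rho\dd\mathcal H^{d-1}.
\]
The last integral is an integrable function of $t$, because the mass is finite. It therefore tends to zero along a sequence of such $t\to\infty$, and we pass to the limit in the inequality for $E\cap t\B$.
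\end{proof}

\begin{proof}[Proof of eq.~(\ref{eq:iso})]
Apply the second inequality of Theorem~\ref{thm:bm} to $E\cap t\B$, use $\rho\ge a$, and let $t\to\infty$. We find that $R=R_E$ is finite and
\[
M\ge\omega R^d\left(a+\frac d{d+2}R^2\right).
\]
So $R\le R_a$. By Lemma~\ref{lem:balls}, the ball $E^*$ exists and $P_a(E^*)=G_M(R)\ge I_a(M)$.

Now $\rho-a\in\mathcal C_1$ and $P_{\rho,K}=P_{\rho-a,K}+aP_{1,K}$. Lemma~\ref{lem:perimeter} for $\rho-a$ gives
\begin{equation}
\begin{split}
P_{\rho,K}(E)-G_M(R)\ \ge\ &a\left(P_{1,K}(E)-d\,\omega R^{d-1}\right)\\
&+2d\left(\Lambda-\frac\omega{d+2}\right)R^{d+1}.
\end{split}
\label{eq:deficit}
\end{equation}
Both terms on the right are non-negative, by (F6) and Lemma~\ref{lem:santalo}.
\end{proof}

\subsection{The case of equality}

\begin{proof}[End of the proof of Theorem~\ref{thm:iso}]
Under a map $x\mapsto Lx+v$ with $|\det L|=1$, the vector $\nu\dd\mathcal H^{d-1}$ is multiplied by $L^{-T}$, and $h_{LK}(L^{-T}\nu)=h_K(\nu)$. So the mass, the perimeter and the hypotheses are unchanged. The configurations listed in the theorem give equality, since $I_b(M)=I_a(M)$ for those values of $b$.

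Conversely, let $a>0$ and $P_{\rho,K}(E)=I_a(M)$. Then $R=\min(\sqrt{a_{crit}},R_a)$, and both terms on the right of eq.~(\ref{eq:deficit}) vanish. By Lemma~\ref{lem:santalo}, $K$ is an ellipsoid, which we may take to be $\B$. By (F6), $E$ is then an open ball of radius $R$, with centre $x_0$ say.

The distributional Laplacian $\mu$ of $\rho$ is a measure, and $\mu\ge2d\dd x$ by (F1). Two integrations by parts give
\[
P_{\rho,\B}(E)-\frac{dM}R=\frac1R\int_E\nabla\rho\cdot(x-x_0)\dd x=\frac1{2R}\int_E\left(R^2-|x-x_0|^2\right)\dd\mu .
\]
The left-hand side equals $2d\,\omega R^{d+1}/(d+2)$, which is the value of the right-hand side for the measure $2d\dd x$. Hence $\Delta\rho=2d$ in $E$, and $\rho$ is smooth there. A positive matrix with trace $2d$ and determinant at least $2^d$ is twice the identity. After a translation, therefore, $\rho=r^2+b$ on $E$ for some $b\in\R$. Put $r_0=|x_0|$.

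If $a\le a_{crit}$, eq.~(\ref{eq:ball}) gives $b+r_0^2=R^2=a_{crit}$. If $r_0$ were greater than $R$, the least value of $\rho$ on $\overline E$ would be $(r_0-R)^2+b=2R(R-r_0)<0$. So the origin lies in $\overline E$, and $a\le\rho(0)=b\le a_{crit}$.

If $a>a_{crit}$, then $R=R_a$ and eq.~(\ref{eq:ball}) gives $\rho(x_0)=b+r_0^2=a$. So $x_0$ is a minimum of $\rho$, which forces $x_0=0$ and $b=a$. In both cases $E$ is an optimal ball for the offset $b$.
\end{proof}

\subsection{Why the hypotheses are needed}

The first inequality in eq.~(\ref{eq:bm}) characterises $\mathcal C_\kappa$. Suppose that it holds for a continuous $\rho\ge0$ and all $A$ and $B$. Averaging over translates of $A$ shows that it holds for $\rho_\delta$. Take $B=tL\B$ with $\det L=1$, and $A=x+\varepsilon B$. Letting $\varepsilon\to0$ and then $t\to0$ gives $\tr(L^T\nabla^2\rho_\delta(x)L)\ge2\kappa d$. Since $L$ is arbitrary, $\rho_\delta\in\mathcal C_\kappa$, and then $\rho\in\mathcal C_\kappa$ by (F2).

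In Theorem~\ref{thm:iso} the centring of $K$ cannot be dropped. For $K=\B+c$ with $0<|c|<1$, and $\rho=r^2+a$, a ball $E$ with centre $x_0$ has perimeter $P_a(E)+2|E|\,c\cdot x_0$. This is less than $I_a(M)$ for a suitable optimal ball when $a<a_{crit}$.

Nor can the determinant be replaced by the trace. The convex density $\rho=d\,x_1^2$ has $\Delta\rho=2d$, and the half-ball $\B\cap\{x_1>0\}$ has perimeter $d\,\omega/2$ and mass $M=d\,\omega/(2d+4)$. This perimeter is less than $I_0(M)$, because $(1+1/d)^{d+1}<4$.

\section{Double bubbles and larger clusters with density $r^2+a$}
\label{sec:cluster}

Below the critical offset, $I_a(M)$ is a multiple of $M^{(d+1)/(d+2)}$, as for a ball in $\R^{d+2}$. We now give a geometric reason for this, which also applies to clusters. In this section $a>0$.

Write points of $\R^{d+2}$ as $(y,t)\in\R^d\times\R^2$. Put $\eta=|y|^2+|t|^2-a$, and let $\Gamma$ be the circle $\{y=0,\ |t|^2=a\}$.

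\begin{mydef}
For $x\in\R^d$, $0<s<1$ and $\theta\in\R/2\pi\mathbb Z$, let $\Phi(x,s,\theta)$ be the point
\[
y=sx,\qquad t=\sqrt{(1-s)(a+s|x|^2)}\;(\cos\theta,\sin\theta).
\]
The \emph{lift} of $E\subset\R^d$ is the set $\widehat E$ of all points $\Phi(x,s,\theta)$ with $x\in E$.
\end{mydef}

\begin{lem}
\label{lem:lift}
Let $E$ be a region with $P_a(E)<\infty$. The ordinary volume and perimeter of its lift are
\[
|\widehat E|=\frac{\pi}{d+1}M_a(E),\qquad P(\widehat E)=\frac\pi dP_a(E).
\]
\end{lem}

\begin{proof}
The definition gives
\begin{equation}
(y,\eta)=s\,(x,|x|^2-a).
\label{eq:cone}
\end{equation}
So $s$ is the positive root of $as^2+\eta s-|y|^2$, a quadratic whose value at $s=1$ is $|t|^2$. It follows that $\Phi$ is a bijection onto the complement of the closed set $Z=\{t=0\}\cup\{y=0,\ |t|^2\ge a\}$. Since $\mathcal H^{d+1}(Z)=0$, removing $Z$ affects neither volume nor perimeter. By eq.~(\ref{eq:cone}),
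\begin{equation}
{\rm d}y\dd t=\tfrac12\dd y\dd\eta\dd\theta=\tfrac12s^d\left(|x|^2+a\right)\dd x\dd s\dd\theta .
\label{eq:jac}
\end{equation}
Thus $\Phi$ is a diffeomorphism onto its image, and the volume formula follows.

Fix a unit vector $\nu\in\R^d$. Equation~(\ref{eq:cone}), for all $s>0$, defines $\nu\cdot x$ as a smooth function $F(y,\eta)$, homogeneous of degree zero. Its gradient in the variables $(y,t)$ has squared length
\[
|F_y+2yF_\eta|^2+4|t|^2F_\eta^2=|F_y|^2+4aF_\eta^2,
\]
where we used $y\cdot F_y+\eta F_\eta=0$. The right-hand side is homogeneous of degree $-2$ in $(y,\eta)$. At $s=1$ we have $t=0$ and $F(y,|y|^2-a)=\nu\cdot y$, so the left-hand side is $1$. The gradient therefore has length $1/s$.

In the coordinates $(x,s,\theta)$ the lift is a cylinder over $E$, with normal $(\nu,0,0)$. A diffeomorphism multiplies the perimeter element by $|\det D\Phi|\,|D\Phi^{-T}(\nu,0,0)|$ \citep[Proposition 17.1]{maggi}. This is the Jacobian in eq.~(\ref{eq:jac}) times $1/s$, and integrating over $s$ and $\theta$ gives the perimeter formula.
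\end{proof}

\begin{mydef}
A \emph{$k$-cluster} is a partition of space into regions $E_0,\dots,E_k$, where $E_1,\dots,E_k$ have prescribed finite positive masses. Its perimeter is half the sum of the perimeters of all $k+1$ regions. For $k\le N$, a \emph{standard $k$-bubble} in $\R^N$ is a stereographic image of the Voronoi cells of $k+1$ equidistant points on the $N$-sphere, projected from an interior point of the cell $0$.
\end{mydef}

The cells of a standard bubble thus have the form $\{q_i<q_j\mbox{ for all }j\ne i\}$, where each $q_i(X)$ is a multiple of $|X|^2$ plus an affine function. Any two cells share an interface. The set $\{q_0=\dots=q_k\}$ is a round sphere of dimension $N-k$, which we call the \emph{junction}.

For any given volumes there is a standard bubble, unique up to isometry~\citep{montesinos}. With constant density it is the only least-perimeter cluster if $k=2$~\citep{reichardt}, and more generally if $k\le\min(4,N)$ \citep[Theorem 1.13]{milman}.

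\begin{theorem}
\label{thm:cluster}
Let $a>0$ and $2\le k\le\min(4,d)$. Given masses $M_1,\dots,M_k$, let $\mathcal S$ be the standard bubble in $\R^{d+2}$ with volumes $\pi M_i/(d+1)$, and let $\varrho$ be the radius of its junction. Every $k$-cluster with these masses for the density $r^2+a$ on $\R^d$ has perimeter at least $d\,P(\mathcal S)/\pi$.

This value is attained if and only if $a\le\varrho^2$. The minimisers are then exactly the sections by $\{t=0\}$ of the congruent copies of $\mathcal S$ whose junction contains $\Gamma$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:lift}, a cluster of finite perimeter lifts to a cluster with the volumes of $\mathcal S$. The Euclidean theorem gives the bound, with equality exactly when the lift is a copy of $\mathcal S$.

For a copy of $\mathcal S$, write each difference $q=q_i-q_j$ as
\[
q=\alpha\eta+\beta\cdot y+\beta'\cdot t+\gamma .
\]
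The junction contains $\Gamma$ exactly when $\beta'=0$ and $\gamma=0$ for every pair $i,j$. In that case eq.~(\ref{eq:cone}) gives $q(\Phi(x,s,\theta))=s\,q(x,0)$, so the copy is the lift of its section.

Conversely, suppose that the copy is a lift. Then $\partial_\theta\Phi$ and $\partial_s\Phi$ are tangent to each interface, so $\partial_\theta q=\partial_sq=0$ on an open piece of the sphere or hyperplane $\{q=0\}$. Now $\partial_\theta q=\beta'\cdot t^\perp$, where $t^\perp$ is $t$ turned through a right angle. If $\beta'\ne0$, then $\{q=0\}$ is the hyperplane $\beta'\cdot t^\perp=0$, and $q$ is a multiple of $\beta'\cdot t^\perp$. This is impossible, since the part of $q$ linear in $t$ is $\beta'\cdot t$. So $\beta'=0$. Then $s\,\partial_sq=q-\gamma$, and $\gamma=0$ as well.

Finally, the junction has dimension $d+2-k\ge2$, so it contains a circle of radius $\sqrt a$ exactly when $a\le\varrho^2$.
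\end{proof}

The minimisers move just as the single bubble does. The centre of a junction containing $\Gamma$ is a point $(x_0,0)$ with $|x_0|^2=\varrho^2-a$. The section passes through this centre, perpendicular to a two-dimensional plane in the affine hull of the junction. Since $\mathcal S$ is invariant under all rotations of its junction, these sections are congruent for all $a\le\varrho^2$. For $k=2$ the minimiser is therefore a standard double bubble of fixed size and shape, three spherical or flat pieces meeting at $120^\circ$. It slides as $a$ increases, until its junction is centred on the origin.

The restriction $k\le4$ enters only through the Euclidean theorem. That theorem is stated for all $k\le N+1$ in the recent preprint \citep[Corollary 6.1]{lg}, and with it the same proof covers every $k\le d$.

\section{Conclusions}

Among convex densities with $\rho\ge a\ge0$ and $\det\nabla^2\rho\ge2^d$, and among centred Wulff shapes of volume $\omega$, the density $r^2+a$ with the Euclidean perimeter gives the least perimeter at every mass. The same model gives the least mass of a sum $A+B$, for given mass and volume of $A$ and given volume of the centred set $B$. The sliding balls of \citet{gwynne} are thus the extremal case of an affinely invariant inequality that requires no symmetry of the density.

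For $r^2+a$ itself, double bubbles are standard when $0<a\le\varrho^2$. This is the analogue for positive offset of the configuration proposed for $r^p$ by \citet{hirsch}. We have not determined the optimal double bubble for $a>\varrho^2$, nor the cases of equality in Theorem~\ref{thm:iso} when $a=0$. It would be interesting to know whether the comparison extends to clusters, and whether $r^p$ is a model for a similar class of densities when $p\ne2$.

\appendix
\section{Construction of the common source: proof of Lemma~\ref{lem:source}}
\label{sec:app}

The argument adapts the variational construction of moment measures by \citet{santambrogio}. Let $C$ be the closed convex hull of $B$. Let $\mathcal F$ be the set of convex functions on $\R^d$ with gradient in $C$ almost everywhere, or equivalently with $\varphi(z)-\varphi(z')\le h_C(z-z')$ for all $z,z'$. Write $\varphi^*$ for the Legendre transform. We minimise
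\[
J(\varphi,U)=\int_U\varphi+\int_B\varphi^*
\]
over $\varphi\in\mathcal F$ and bounded Borel sets $U$ with $|U|=\omega$. Note that $J(h_C,\B)$ is finite.

If $\int_B\varphi^*<\infty$, the convex set $\{\varphi^*<\infty\}$ contains almost all of $B$, and so contains the centroid $0$ in its interior. Then $\varphi(z)\to\infty$ as $|z|\to\infty$, and $\varphi$ has a minimum. Since $|U|=|B|$, adding a constant to $\varphi$ does not change $J$. Since $B$ is centred, neither does translating $\varphi$ and $U$ together. We may therefore take a minimising sequence $(\varphi_j,U_j)$ with $\varphi_j\ge\varphi_j(0)=0$, and then $\varphi_j^*\ge0$.

The $\varphi_j$ are uniformly Lipschitz, so a subsequence converges locally uniformly to some $\varphi\in\mathcal F$ with $\varphi\ge\varphi(0)=0$. We have $\varphi^*\le\liminf\varphi_j^*$, and Fatou's lemma gives
\[
\int_B\varphi^*\le\liminf\int_B\varphi_j^*<\infty .
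\]
In particular $\varphi$ tends to infinity. Choose $\tau\ge0$ and $U$ with $|U|=\omega$ and $\{\varphi<\tau\}\subset U\subset\{\varphi\le\tau\}$. For large $j$, $\varphi_j>\tau$ on a fixed large sphere and hence, by convexity, outside it. Therefore
\[
\int_{U_j}\varphi_j\ \ge\ \tau\omega-\int(\tau-\varphi_j)_+\ \longrightarrow\ \tau\omega-\int(\tau-\varphi)_+=\int_U\varphi ,
\]
and $(\varphi,U)$ is a minimiser.

By (F3) there is $\chi\in\mathcal F$ whose gradient transports $U$ to $B$. Young's inequality gives
\[
J(\chi,U)=\int_Uz\cdot\nabla\chi\ \le\ \int_U\bigl(\varphi+\varphi^*(\nabla\chi)\bigr)=J(\varphi,U).
\]
By minimality this is an equality, so $\nabla\varphi=\nabla\chi$ almost everywhere in $U$. Thus $\nabla\varphi$ transports $U$ to $B$. If $\tau$ were zero, $\nabla\varphi$ would vanish almost everywhere in $U$, which is impossible. So $\tau>0$, and $\{\varphi=\tau\}$ is the boundary of a convex body and has zero volume. The function $\varphi-\tau$ has the required properties. \qed

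\end{document}
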